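\documentclass[10pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\hX}{\mathbb{X}}
\newcommand{\hU}{\mathbb{U}}
\newcommand{\hS}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf Nonconvex Load Balancing from Aggregate Feedback: Bounded Suboptimality in $O(n^{2/3})$ Rounds, with Application to Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electric vehicle (EV) that must charge without interruption can choose only when to start, so flattening the demand of a fleet is a nonconvex problem. Gan, Topcu, and Low gave a randomized algorithm for it in which the EVs report admissible charging profiles and a coordinator broadcasts the total demand. Their algorithm converges almost surely to Nash equilibria, whose suboptimality ratio is $O(1/n)$ for $n$ EVs.

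We give an algorithm that exchanges the same messages and has suboptimality ratio $O(1/n^2)$ in every realization. The EVs compute a common price from past broadcasts and respond to it subject to a switching cost, which doubles each time they resample their profiles. The result holds in continuous time, where Shapley--Folkman bounds give no improvement on $O(1/n)$. It needs only bounded charging and ramp rates.

The guarantee is reached in $O(n^{2/3})$ expected rounds, which is optimal among price-based algorithms, and the algorithm still converges almost surely to Nash equilibria. We also prove that memory is necessary: no memoryless rule has a uniform bound on its stationary profiles that is asymptotically better than the bound of Gan, Topcu, and Low.
\end{abstract}

\section{Introduction}
The charging of a large fleet of electric vehicles (EVs) can create a new peak in electricity demand or fill the overnight valley, depending on how it is scheduled. Two features make the scheduling difficult. A battery is best charged in one session with a fixed pattern, so the admissible charging profiles of an EV form a nonconvex set. Moreover, that set reflects the travel plans of the owner, and should preferably stay with the vehicle.

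This paper asks how good a schedule the EVs can agree on, and how quickly, when all they learn about each other is the total demand. If $n$ EVs round a fractional schedule independently, the total demand acquires an error of order $\sqrt n$ in the $L^2$ norm. We show that they can make these errors cancel, leaving an error that does not grow with $n$, in far fewer rounds than it would take to hear from each EV separately.

\subsection*{Literature review}
For convex charging constraints, distributed algorithms are given in \cite{MCH,GTL13,ZKG}, among others. For nonconvex constraints, the available guarantees are of two kinds.

Guarantees of the first kind do not depend on the dimension of the profiles. Gan, Topcu, and Low \cite{GTL} work in continuous time. They prove that their algorithm converges almost surely to the Nash equilibria of a charging game, and that every equilibrium is within $4\sum_iY_i$ of optimal, where $Y_i$ is the squared norm of a profile of EV $i$. The optimal value has order $n^2$, so the suboptimality ratio is $O(1/n)$. They do not bound the number of rounds. The stochastic Frank--Wolfe algorithm of Bonnans, Liu, Oudjane, Pfeiffer, and Wan \cite{BLOPW} applies in any Hilbert space, and has expected ratio $O(1/k)$ after $k\le2n$ rounds. It therefore reaches $O(1/n)$ in $O(n)$ rounds.

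Guarantees of the second kind rest on the Shapley--Folkman lemma \cite{Starr}, and need the profiles to lie in a space of dimension $m\ll n$. Wang \cite{Wang} obtains ratio $O(m^2/n^2)$, and the relaxation gap is sharpened to $O(\min\{m,n\}/n^2)$ in \cite{BLOPW}. Constructive versions for linear coupling constraints appear in \cite{UB,DA,DPOSB,MC}. These methods reach their bounds through a linear programming, extreme point, or Carath\'eodory step on the variables of the individual agents. In continuous time $m$ is infinite, and the gap estimate falls back to $O(1/n)$.

Banaszczyk \cite{Ban} showed that vectors in an ellipsoid can be signed so that the squared norm of their sum is at most the sum of the squared semi-axes. This already suggests that very good schedules exist when ramp rates are bounded. Our subject is how to find them from aggregate feedback. We know of no earlier algorithm with this feedback that is proved to beat the ratio $O(1/n)$ in continuous time.

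\subsection*{Summary of contributions}
First, we improve the main result of \cite{GTL} in its own setting. If charging rates are at most $\overline x$ and ramp rates at most $L$ on a horizon of length $T$, then Algorithm \ref{alg:main} reaches suboptimality $O(T\overline x(\overline x+LT))$, independent of $n$, in $O(n^{2/3})$ expected rounds (Theorem \ref{thm:main}). The bound holds in every realization, and convergence to Nash equilibria is retained (Theorem \ref{thm:nash}). The continuous-time guarantees compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Algorithm & Suboptimality ratio & Rounds\\ \hline
Gan, Topcu, and Low \cite{GTL} & $O(1/n)$ & no bound\\
Stochastic Frank--Wolfe \cite{BLOPW} & $O(1/n)$ & $O(n)$\\
Algorithm \ref{alg:main}, tolerance of order $n$ & $O(1/n)$ & $O(n^{1/3})$\\
Algorithm \ref{alg:main}, tolerance of order $1$ & $O(1/n^2)$ & $O(n^{2/3})$\\ \hline
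\end{tabular}
\end{center}
The main new tool is Lemma \ref{lem:repair}. It shows that the error of independent rounding can be repaired by moving only a fraction of the probability mass that was undecided before the rounding.

Second, we prove two lower bounds. Our EVs remember past broadcasts, whereas those of \cite{GTL} do not. Theorem \ref{thm:memoryless} shows that this difference is essential: a memoryless rule that always has stationary profiles has, on some instance, one with suboptimality at least $(4-o(1))\sum_iY_i$. Proposition \ref{prop:rounds} shows that price-based algorithms need $\Omega(n^{2/3})$ rounds to reach bounded suboptimality.

Third, we cover on/off charging, which violates the ramp constraint (Section \ref{sec:cases}). The ratio is then $O(\log^2n/n^2)$ with arbitrary start times, and $O(m/n^2)$ after $O(m\log^2n)$ expected rounds with $m$ time slots.

\section{Problem formulation}
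We use the model of \cite{GTL}, stated first for general loads and then for EVs.

\subsection{The load balancing problem}
Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,T]$. A base load $b\in L^2[0,T]$ is given, and load $i\in\{1,\ldots,n\}$ has a nonempty compact set $\hX_i\subset L^2[0,T]$ of admissible profiles. The problem is
\[ \textbf{LB:}\qquad \min~ f(x):=\Big\|b+\sum_{i=1}^nx_i\Big\|^2\qquad\text{s.t.}\quad x_i\in\hX_i,\quad i=1,\ldots,n, \]
and its value is denoted by $\OPT$. The suboptimality of $x$ is $f(x)-\OPT$, and its suboptimality ratio is $(f(x)-\OPT)/\OPT$.

Let $d^*$ be the point of least norm in the closed convex hull of $b+\sum_i\hX_i$, and put $f^*:=\|d^*\|^2\le\OPT$. Every $d$ in that hull satisfies
\begin{equation}\label{eq:proj}
\ip{d^*}{d-d^*}\ge0,\qquad\text{and hence}\qquad\|d-d^*\|^2\le\|d\|^2-f^*.
\end{equation}
All our upper bounds are proved relative to $f^*$. By \eqref{eq:proj}, they also bound the squared distance from the total demand to the ideal demand $d^*$.

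Let $\hU$ be the convex hull of $\bigcup_i(\hX_i-\hX_i)$, and let $D>0$ satisfy $\|u\|\le D$ on $\hU$. Write $u\otimes u$ for the operator $y\mapsto\ip uy u$. The following quantity takes the place of the dimension. It is a weighted form of the information gain of \cite{SKKS}.

\begin{definition}
A nondecreasing function $\Gamma:[0,\infty)\to[0,\infty)$ is a capacity bound if
\[ \log\det\Big(I+\sum_jw_j\,u_j\otimes u_j\Big)\le\Gamma\Big(\sum_jw_j\Big) \]
for every finite family of vectors $u_j\in\hU$ and weights $w_j\ge0$.
\end{definition}

\subsection{Application to EV charging}
For an EV, $\hX_i$ typically consists of time shifts of one charging pattern. The assumptions of \cite{GTL} are that every $y\in\hX_i$ satisfies the following.
\begin{itemize}
\addtolength{\itemindent}{0.4cm}
\item[A1)] $|y(t)|\le\overline x$ for all $t$.
\item[A2)] $|y(s)-y(t)|\le L|s-t|$ for all $s,t$.
\item[A3)] $\int_0^Ty(t)\,dt=X_i$.
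\item[A4)] $\|y\|^2=Y_i$.
\end{itemize}
Here $\overline x>0$ and $L$ are common bounds for the fleet, held fixed as $n$ grows. Our main suboptimality bound uses only A1 and A2, and A4 serves to identify the limit as a Nash equilibrium. Under A3 we have $\OPT\ge(\int b+\sum_iX_i)^2/T$. This has order $n^2$ when $b\ge0$ and the $X_i$ are bounded below by a positive constant. As in \cite{GTL}, statements about ratios refer to this regime.

\begin{lemma}\label{lem:cap}
Under A1 one may take $D=2\overline x\sqrt T$. The following are capacity bounds.
\begin{itemize}
\item[(a)] $\Gamma(r)=3(\Lambda^2r)^{1/3}$ with $\Lambda:=2\sqrt T(\overline x+LT)$, if A1 and A2 hold.
\item[(b)] $\Gamma(r)=\pi\Lambda'\sqrt r$ with $\Lambda':=2\sqrt T(\overline x+W)$, if A1 holds and every admissible profile has total variation at most $W$.
\item[(c)] $\Gamma(r)=m\log(1+D^2r/m)$, if $\hU$ lies in a subspace of dimension $m\ge1$.
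\end{itemize}
\end{lemma}
Thus a ramp constraint makes the capacity grow slowly, although the dimension is infinite. The proof is in Appendix \ref{app:cap}.

\section{Distributed algorithms}
Section \ref{sec:convex} treats a convex relaxation of LB in which a load pays for leaving a given profile. Section \ref{sec:general} solves LB through a sequence of these relaxations.

\subsection{Convex case: mixed profiles with a switching cost}\label{sec:convex}
A \emph{mixed profile} $p=(p_1,\ldots,p_n)$ consists of a finitely supported probability distribution $p_i$ on each $\hX_i$. Given a profile $a\in\prod_i\hX_i$, called the \emph{anchor}, and a switching cost $\eta>0$, define
\[ d(p):=b+\sum_i\Ex_{y\sim p_i}[y],\qquad M(p,a):=\sum_i\big(1-p_i(a_i)\big),\qquad V_\eta(a):=\inf_p\big\{\|d(p)\|^2+\eta M(p,a)\big\}. \]
So $M(p,a)$ is the expected number of loads that leave their anchors. Since $0\le M\le n$,
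\begin{equation}\label{eq:V}
f^*\le V_\eta(a)\le f^*+n\eta.
\end{equation}

\subsection*{\bf Infrastructure requirement}
In one \emph{round}, each load $i$ reports some $x_i\in\hX_i$ and the coordinator broadcasts $b+\sum_ix_i$. Up to normalization, this is the coordinator of \cite{GTL}. It needs only the sum of the reports, and no other messages are sent. All loads run the same program with private random numbers. They know $n$, $D$, and $\Gamma$, and they remember earlier rounds.

\subsection*{\bf Algorithm statement}
Algorithm \ref{alg:neg} searches for a good price near a guess $z$. Each broadcast excludes a half-space of prices, and the next price is the Gaussian centroid of those that remain.

\begin{algorithm}[!h]
\caption{$\mathrm{Negotiate}(a,z,\eta,\Delta,\epsilon)$}\label{alg:neg}
\begin{algorithmic}
\STATE $k\leftarrow\lceil7\Gamma(2048\Delta/\eta^2)+128\Delta/\epsilon\rceil$ and $\sigma^2\leftarrow32\Delta/k$.
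\FOR{$t=1,\ldots,k$}
\STATE Let $\zeta\sim N(0,\sigma^2I)$ on the span of $g_1,\ldots,g_{t-1}$. Every load computes the price
\[ \lambda_t\leftarrow\Ex[\,z+\zeta\mid z+\zeta\in H_1\cap\cdots\cap H_{t-1}\,]\qquad(\text{so }\lambda_1=z). \]
\STATE Load $i$ reports a minimizer $x_i^t$ of $2\ip{\lambda_t}{y}+\eta\mathbf1\{y\ne a_i\}$ over $y\in\hX_i$.
\STATE The coordinator broadcasts $d_t\leftarrow b+\sum_ix_i^t$.
\STATE $g_t\leftarrow d_t-\lambda_t$, \quad $H_t\leftarrow\{\lambda:\ip{\lambda-\lambda_t}{g_t}\ge0\}$, \quad $c_t\leftarrow2\ip{\lambda_t}{d_t}-\|\lambda_t\|^2$.
\ENDFOR
\STATE Every load computes the same probability vector $\theta$ minimizing $\|\sum_t\theta_td_t\|^2-\frac12\sum_t\theta_tc_t$.
\STATE {\bf Return} $p$, where $p_i$ is the law of $x_i^t$ when $t$ is drawn from $\theta$.
\end{algorithmic}
\end{algorithm}

To find $x_i^t$, a load computes its cheapest profile at price $\lambda_t$ and compares it with its anchor. At the end it knows its own $p_i$, as well as $d(p)=\sum_t\theta_td_t$. The number of loads that switch is never communicated.

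\subsection*{\bf Optimality}
\begin{proposition}\label{prop:neg}
Let $\eta,\epsilon>0$. If $\|z-d^*\|^2\le\Delta$ and $V_\eta(a)-f^*+\epsilon\le\Delta$, then the output of Algorithm \ref{alg:neg} satisfies
\[ \|d(p)\|^2+\frac\eta2M(p,a)\le V_\eta(a)+\epsilon. \]
\end{proposition}
The proposition is proved in Appendix \ref{app:neg}. The loads respond to the cost $\eta$, but only $\eta/2$ appears on the left. This slack makes the number of rounds depend on $\Delta/\eta^2$ rather than on $n$.

\subsection*{\bf Connection to prior work}
Algorithm \ref{alg:neg} adapts the center of gravity method \cite{Levin,Newman}. Centroids of log-concave priors are used in learning theory \cite{GNT}, and the weights $\theta$ play the role of an accuracy certificate \cite{NOR}. That compactness can speed up methods based on linear minimization is known from greedy approximation \cite{SX}.

\subsection{General case: nonconvex constraint sets}\label{sec:general}

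\subsection*{\bf Failure of memoryless algorithms}
Call a rule \emph{memoryless} if each load draws its next profile from a distribution $G(d,x_i,\hX_i)$ on $\hX_i$, where $d$ is the last broadcast and $x_i$ is its last report. The map $G$ is measurable and may depend on $n$, but it is the same for all loads and all rounds. As in \cite{GTL}, a profile is \emph{stationary} if every load stays there with probability one. The randomized algorithm of \cite{GTL} with equal weights is memoryless.

\begin{theorem}\label{thm:memoryless}
Let $n\ge2$. Suppose a memoryless rule has a stationary profile on every instance with $n$ loads whose sets $\hX_i$ are finite and satisfy A1--A4. Then there is such an instance, with all $Y_i=1$ and with $\overline x$ and $L$ depending only on $T$, that has a stationary profile $x$ with
\[ f(x)=n^2\qquad\text{and}\qquad f(x)-\OPT\ge4n-9. \]
\end{theorem}
Hence the bound $4\sum_iY_i$ of \cite[Theorem 4]{GTL} is asymptotically the best that any memoryless rule can offer, including the constant. The theorem is proved in Appendix \ref{app:memoryless}, where the gap $4n-9$ is also obtained with nonnegative loads.

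\subsection*{\bf Idea of the randomized algorithm}
By \eqref{eq:V}, a switching cost of order $1/n$ changes the relaxed value by only a constant. A switching cost of order one makes independent rounding cheap, because rounding $p$ adds at most $D^2M(p,a)$ to the expected objective. We pass from the first cost to the second by repeated doubling, and draw a fresh anchor from the current mixed profile at each step. The next lemma shows that the fresh anchor pays for the doubling.

\begin{lemma}\label{lem:repair}
Let $p$ be a mixed profile, let $a^\circ$ be any anchor, and put $M=M(p,a^\circ)$. Draw $a_i\sim p_i$ independently. Then for every $\eta>0$,
\[ \Ex\,V_\eta(a)\le\|d(p)\|^2+\frac\eta4M+C_0\,\eta\,\Gamma(M/\eta),\qquad C_0:=6\cdot10^6. \]
\end{lemma}
Simply returning from $a$ to $p$ could cost nearly $2\eta M$. The lemma lowers the coefficient from $2$ to $1/4$, at a price controlled by the capacity. It is proved in Appendix \ref{app:repair}.

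Alternating between rounding and a relaxation penalized by the distance to the rounded point is the pattern of the feasibility pump heuristic \cite{FGL}, especially the variant in \cite{AB}. Removing a constant fraction of the fractional mass per step is the pattern of partial coloring in discrepancy theory; see \cite{Roth}.

\subsection*{\bf Algorithm statement}
Fix a tolerance $B>0$ and put $\eta_s:=2^sB/(32n)$. Let $J$ and $S$ be the least nonnegative integers with $\eta_J\ge nD^2/4$ and $\eta_S\ge2D^2$.

\begin{algorithm}[!h]
\caption{Load balancing with tolerance $B$}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Initialization.} Each load reports any $a_i^0\in\hX_i$. Let $z$ be the broadcast.
\FOR{$j=J,J-1,\ldots,0$}
\STATE $p^0\leftarrow\mathrm{Negotiate}(a^0,z,\eta_j,4n\eta_j,n\eta_j)$ and $z\leftarrow d(p^0)$.
\ENDFOR
\STATE {\bf Trials.}
\REPEAT
\FOR{$s=1,\ldots,S$}
\STATE Each load independently draws $a_i^s\sim p_i^{s-1}$.
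\STATE $p^s\leftarrow\mathrm{Negotiate}(a^s,d(p^{s-1}),\eta_s,B,B/(16S))$.
\ENDFOR
\STATE Each load independently draws $x_i\sim p_i^S$ and reports it.
\UNTIL{$f(x)\le\|d(p^0)\|^2+B/2$, in which case $x$ is \emph{accepted}}
\STATE {\bf Settling.} In each further round, load $i$ independently reports a minimizer of $f(\cdot,x_{-i})$ over $\hX_i$ with probability $1/n$, and reports $x_i$ otherwise. The reported profile replaces $x$ if its objective value is strictly smaller.
\end{algorithmic}
\end{algorithm}

Here $x_{-i}$ denotes the profiles of the other loads. Every step can be carried out from the broadcasts, since $f$ is the squared norm of the broadcast and $f(y,x_{-i})=\|d-x_i+y\|^2$ when $d$ is the total demand at $x$.

\subsection*{\bf Optimality and convergence rate}
Put $N:=\lceil\log_2(2+64n^2D^2/B)\rceil$ and
\[ K(B):=N^2+\sum_{j=0}^N\Gamma\big(2^{20-j}n^2/B\big). \]
The constants implied by $O(\cdot)$ in the next two theorems are absolute.

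\begin{theorem}\label{thm:general}
Every accepted profile satisfies $f(x)\le f^*+B$. The initialization and each trial take $O(K(B))$ rounds. If
\begin{equation}\label{eq:budget}
\sum_{s=1}^S\eta_s\,\Gamma(4B/\eta_s^2)\le\frac B{8C_0},
\end{equation}
then each trial is accepted with probability at least $1/2$, independently of earlier trials.
\end{theorem}

Combining this with Lemma \ref{lem:cap}(a) gives our main result.

\begin{theorem}\label{thm:main}
Assume A1 and A2. There is an absolute constant $C_1$ such that, for every
\[ B\ge B_0:=4C_1T\,\overline x\,(\overline x+LT), \]
Algorithm \ref{alg:main} almost surely accepts a profile, and that profile satisfies $f(x)-\OPT\le B$. The expected number of rounds until acceptance is $O\big(1+(\Lambda^2n^2/B)^{1/3}\big)$. In particular, suboptimality at most $B_0$ is reached in
\[ O\big((1+LT/\overline x)^{1/3}\,n^{2/3}\big) \]
expected rounds. The same round bounds, multiplied by $\log(2/\delta)$, hold with probability at least $1-\delta$.
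\end{theorem}
Since $B_0$ depends on neither $n$ nor $b$, the suboptimality ratio is $O(1/n^2)$. Varying $B$ gives ratio $O(k^{-3}+n^{-2})$ in $O(k)$ expected rounds. Both theorems are proved in Appendix \ref{app:main}.

Call an algorithm \emph{price-based} if in each round the loads query their sets at no more than one common price $\lambda$, each receiving from an oracle a minimizer of $\ip\lambda y$ over $\hX_i$, and a load may use only its given initial profile and the profiles it has received. The prices may be chosen in any way. Stochastic Frank--Wolfe is price-based, and so is Algorithm \ref{alg:main} up to acceptance.

\begin{proposition}\label{prop:rounds}
Let $L>0$ and $2(k+1)\le n$. There is an instance satisfying A1--A4 with $\overline x=LT$ on which every profile that a price-based algorithm can produce within $k$ rounds satisfies
\[ f(x)-\OPT\ge\frac{L^2T^3n^2}{211\,(k+1)^3}. \]
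\end{proposition}
So the exponent $2/3$ cannot be lowered within this class. The proof, in Appendix \ref{app:rounds}, is the usual sparsity argument for Frank--Wolfe methods \cite{Jaggi}, scaled to respect A2.

\begin{remark}\label{rem:limits}
We count rounds and assume exact arithmetic. The prices are centroids of truncated Gaussians in dimension less than $k$. They are expensive to compute exactly. They can be approximated by random walks \cite{BV,LV}, but we do not analyze that approximation. Our constants are also very large (the proof gives $C_1$ close to $10^{14}$), so the improvement is one of asymptotic order. The acceptance test is valid for every $B$, however, so smaller tolerances can be tried without risk of accepting a bad profile.
\end{remark}

\subsection*{\bf Convergence to equilibria}
Let $\rho_i(x):=f(x)-\min_{y\in\hX_i}f(y,x_{-i})$, and let $\hS$ be the set of feasible profiles at which every $\rho_i$ vanishes. Under A4, with $r=b+\sum_{j\ne i}x_j$, we have $f(y,x_{-i})=\|r\|^2-Y_i+2\ip{r+y}{y}$. Hence $\hS$ is then the set of Nash equilibria of the game of \cite{GTL}, in which load $i$ pays $\ip{b+\sum_jx_j}{x_i}$.

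\begin{theorem}\label{thm:nash}
Let $x^{(0)}$ be an accepted profile and $x^{(k)}$ the profile after $k$ settling rounds. Then $f(x^{(k)})\le f^*+B$ for all $k$, and
\[ \sum_{k\ge0}\Ex\Big[\frac1n\sum_i\rho_i(x^{(k)})\Big]\le eB. \]
Almost surely $\mathrm{dist}(x^{(k)},\hS)\to0$. If the sets $\hX_i$ are finite, then almost surely $x^{(k)}$ is eventually constant and lies in $\hS$.
\end{theorem}
Algorithm \ref{alg:main} therefore has the convergence properties proved in \cite{GTL}, but approaches only equilibria that are within $B$ of optimal. We do not bound the time to reach an exact equilibrium. The theorem is proved in Appendix \ref{app:nash}.

\section{Case studies}\label{sec:cases}
The simulations in \cite{GTL} use rectangular charging pulses, which do not satisfy A2. We apply Theorem \ref{thm:general} to two versions of that model. Powers, durations, and time windows may differ between EVs.

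\subsection{Arbitrary start times}
The shifts of a pulse over a closed interval of start times form a compact subset of $L^2[0,T]$, and Lemma \ref{lem:cap}(b) applies with $W=2\overline x$. The left side of \eqref{eq:budget} equals $2\pi\Lambda'S\sqrt B$, and $S\le\log_2(128n)$ when $B\ge D^2$. So \eqref{eq:budget} holds for
\[ B=\big(16\pi C_0\Lambda'\log_2(128n)\big)^2=O\big(T\overline x^2\log^2(2n)\big). \]
The suboptimality ratio is $O(\log^2n/n^2)$, and the expected number of rounds is $O(K(B))=O(n/\log(2n))$.

\subsection{Slotted time}
If the profiles are constant on each of $m$ time slots, Lemma \ref{lem:cap}(c) applies. Since $\log(1+t)\le3t^{1/3}$, we have $\Gamma(r)\le3(m^2D^2r)^{1/3}$. The computation \eqref{eq:check} below, with $mD$ in place of $\Lambda$, gives \eqref{eq:budget} for $B=C_1mD^2$. The logarithmic form of $\Gamma$ gives $K(B)=O(m\log^2(2n))$. Thus the order of the Shapley--Folkman gap estimate of \cite{BLOPW} is attained from aggregate feedback in $O(m\log^2(2n))$ expected rounds.

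\section{Conclusions}
Loads with bounded rates and ramps that observe only their total demand can agree on a schedule whose suboptimality does not grow with their number. This lowers the suboptimality ratio of \cite{GTL} from $O(1/n)$ to $O(1/n^2)$ and keeps almost sure convergence to Nash equilibria. The improvement requires memory, and its $O(n^{2/3})$ rounds are optimal for price-based algorithms. We leave open whether richer local computations reduce the number of rounds, and whether the constants can be brought down to a practical size.

\appendices
\section{Proof of Lemma \ref{lem:cap}}\label{app:cap}
Under A1, every $u\in\hU$ has $|u|\le2\overline x$, which gives the value of $D$. Let $A=\sum_lw_lu_l\otimes u_l$ and $r=\sum_lw_l>0$. Part (c) follows from $\operatorname{tr}A\le D^2r$ and the concavity of the logarithm.

For the other parts, use the orthonormal basis $\phi_1=T^{-1/2}$ and $\phi_{j+1}(t)=\sqrt{2/T}\cos(\pi jt/T)$ for $j\ge1$. Put $A_j=\ip{\phi_j}{A\phi_j}$. By Jensen's inequality,
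\[ \log\det(I+A)=\sum_j\ip{\phi_j}{\log(I+A)\phi_j}\le\sum_j\log(1+A_j). \]

(a) Each $u\in\hU$ is $2L$-Lipschitz. Integration by parts and Bessel's inequality for the sine basis give $\sum_{j\ge1}(\pi j/T)^2\ip u{\phi_{j+1}}^2\le4L^2T$. Therefore
\[ \sum_{j\ge1}j^2\ip u{\phi_j}^2\le4\overline x^2T+16L^2T^3/\pi^2\le\Lambda^2, \]
and $\sum_jj^2A_j\le\Lambda^2r$. For any $h>0$, considering $j\le h$ and $j>h$ separately shows that
\[ \log(1+A_j)\le2\max\{0,\log(h/j)\}+j^2A_j/h^2. \]
The sum over $j$ is at most $2\int_0^h\log(h/t)\,dt+\Lambda^2r/h^2=2h+\Lambda^2r/h^2$. Take $h=(\Lambda^2r)^{1/3}$.

(b) Each $u\in\hU$ has total variation at most $2W$, so integration by parts gives $|\ip u{\phi_{j+1}}|\le2W\sqrt{2T}/(\pi j)$. Hence $|\ip u{\phi_j}|\le\Lambda'/j$ for all $j\ge1$, and
\[ \sum_j\log(1+A_j)\le\int_0^\infty\log\big(1+(\Lambda')^2r/t^2\big)\,dt=\pi\Lambda'\sqrt r. \]
\hfill$\blacksquare$

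\section{Proof of Proposition \ref{prop:neg}}\label{app:neg}
We use two published facts.
\begin{itemize}
\item Gr\"unbaum's inequality for log-concave densities \cite[Lemma 5.12]{LV}: under a log-concave probability density on $\mathbb R^m$, every half-space containing the mean has probability at least $1/e$.
\item \v Sid\'ak's inequality \cite{Sidak}: if $\xi_1,\ldots,\xi_l$ are jointly Gaussian and centered, then $\mathbb P\{|\xi_j|\le t_j\text{ for all }j\}\ge\prod_j\mathbb P\{|\xi_j|\le t_j\}$.
\end{itemize}
By the first fact and induction, the events on which Algorithm \ref{alg:neg} conditions have positive probability. Also, $\lambda_t$ is unchanged if $\zeta$ is taken on a larger finite-dimensional subspace, because the extra components are independent, centered, and unconstrained.

We show that if the conclusion fails, then $\bigcap_tH_t$ has more Gaussian measure than $k$ cuts through centroids can leave.

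\emph{Step 1: weak duality.} Write $V=V_\eta(a)$, $\kappa_t=V-c_t$, and $\nu_t=\#\{i:x_i^t\ne a_i\}$. For every mixed profile $q$, the choice of $x_i^t$ gives
\[ \|d(q)\|^2+\eta M(q,a)\ge2\ip{\lambda_t}{d(q)}-\|\lambda_t\|^2+\eta M(q,a)\ge c_t+\eta\nu_t. \]
Hence $\kappa_t\ge\eta\nu_t\ge0$. The vector $\theta$ minimizes
\[ P:=\Big\|\sum_t\theta_td_t\Big\|^2+\frac12\sum_t\theta_t\kappa_t, \]
since this differs from the objective in Algorithm \ref{alg:neg} by the constant $V/2$. As $M(p,a)=\sum_t\theta_t\nu_t$, it suffices to prove $P\le V+\epsilon$. Suppose that $P>V+\epsilon$.

\emph{Step 2: a price that satisfies every cut with a margin.} The function
\[ h(\lambda):=\min_t\big\{2\ip\lambda{d_t}-\|\lambda\|^2+\kappa_t/2\big\} \]
is concave. The first order condition for $\theta$ gives $h(d(p))\ge P$, and \eqref{eq:proj} gives $h(d^*)\ge f^*$. Put
\[ \tau=\frac{V+\epsilon-f^*}{P-f^*}\in(0,1),\qquad\lambda'=d^*+\tau\,(d(p)-d^*). \]
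Then $h(\lambda')\ge V+\epsilon$. By \eqref{eq:proj}, $\|\lambda'-d^*\|^2\le\tau^2(P-f^*)\le\Delta$, so $\|\lambda'-z\|^2\le4\Delta$.

Let $r_t=\lambda'-\lambda_t$. The identity $2\ip{\lambda'}{d_t}-\|\lambda'\|^2=c_t+2\ip{r_t}{g_t}-\|r_t\|^2$ turns $h(\lambda')\ge V+\epsilon$ into
\begin{equation}\label{eq:margin}
\ip{r_t}{g_t}\ge\frac{\kappa_t}4+\frac{\epsilon+\|r_t\|^2}2\ge\frac{\eta\nu_t}4+\sqrt\epsilon\,\|r_t\|,\qquad t=1,\ldots,k.
\end{equation}
The first inequality shows that $g_t\ne0$.

\emph{Step 3: a set of prices that survives.} We have $\sum_i(x_i^t-a_i)=\nu_tu_t$ for some $u_t\in\hU$. With $w=b+\sum_ia_i-\lambda'$, this gives $g_t=\nu_tu_t+w+r_t$. Work in a finite-dimensional subspace containing $z$, $\lambda'$, $w$, and all $u_t$ and $r_t$. Let $\gamma=N(0,\sigma^2I)$ on it, and define
\[ Z_0=\big\{\zeta:|\ip\zeta{u_t}|\le\eta/4\text{ and }|\ip\zeta{r_t}|\le\sqrt\epsilon\,\|r_t\|\text{ for all }t\big\},\qquad Z=Z_0\cap\{\zeta:\ip\zeta w\ge0\}. \]
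By \eqref{eq:margin}, $\lambda'+Z\subseteq\bigcap_tH_t$. Each cut passes through the centroid of the remaining measure, so Gr\"unbaum's inequality gives
\begin{equation}\label{eq:upper}
\gamma(Z+\lambda'-z)\le(1-1/e)^k.
\end{equation}

\emph{Step 4: the measure of this set.} Let $Q=I+(64\sigma^2/\eta^2)\sum_tu_t\otimes u_t$. Then $\log\det Q\le\Gamma_0:=\Gamma(2048\Delta/\eta^2)$. Under $N(0,\sigma^2Q^{-1})$, the standard deviation of $\ip\zeta{u_t}$ is at most $\eta/8$. That of $\ip\zeta{r_t}$ is at most $\sigma\|r_t\|\le\sqrt\epsilon\,\|r_t\|/2$, because $k\ge128\Delta/\epsilon$. So each of the $2k$ constraints of $Z_0$ allows at least two standard deviations. By \v Sid\'ak's inequality, $Z_0$ has probability at least $0.954^{2k}$ under this law.

The density of $\gamma$ is everywhere at least $(\det Q)^{-1/2}$ times the density of $N(0,\sigma^2Q^{-1})$. Since $Z_0$ is symmetric,
\[ \gamma(Z)\ge\tfrac12\gamma(Z_0)\ge\tfrac12e^{-\Gamma_0/2}\,0.954^{2k}. \]
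For any vector $v$, the Cauchy--Schwarz inequality applied to the density of $\gamma$ with respect to $N(-v,\sigma^2I)$ gives $\gamma(Z)^2\le\gamma(Z+v)\,e^{\|v\|^2/\sigma^2}$. For $v=\lambda'-z$ we have $\|v\|^2/\sigma^2\le k/8$. Together with \eqref{eq:upper}, this yields
\[ \tfrac14e^{-\Gamma_0}\,0.954^{4k}\le(1-1/e)^ke^{k/8}, \]
and so $0.145k\le\Gamma_0+\log4$. But $\Delta\ge\epsilon$ by \eqref{eq:V} and the hypothesis, so $k\ge7\Gamma_0+128$. This is a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:memoryless}}\label{app:memoryless}
As in impossibility proofs for uncoupled dynamics \cite{HM}, we use the fact that a load behaves identically in instances that it cannot distinguish.

Let $E$ be the span of the functions $\phi_2,\phi_3,\phi_4$ of Appendix \ref{app:cap}. Unit vectors of $E$ have integral zero, are bounded by $c:=\sqrt{6/T}$, and are $(3\pi c/T)$-Lipschitz. So any finite set of them satisfies A1--A4 with $Y_i=1$.

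Call $d,d'\in E$ \emph{neighbors} if $\|d\|=\|d'\|=n$ and $\|d-d'\|=2$. Then $v=(d-d')/2$ is a unit vector with $\ip dv=1$. Say that $d$ \emph{holds against} $d'$ if $G(d,v,\{v,-v\})$ is the point mass at $v$.

Of any two neighbors, at least one holds against the other. To see this, give one load the set $\{v,-v\}$ and all other loads the set $\{\phi_2\}$. Choose $b$ so that the two feasible total demands are $d$ and $d'$. By assumption, one of the two profiles is stationary.

The neighbors of a point $d$ form a circle. Take $2m$ equally spaced points $d_j$ on it, indexed by $j\in\mathbb Z_{2m}$, where $m=4n$. Apply a uniformly random orthogonal map of $E$ to the whole configuration. Some reflection exchanges $d$ and $d_j$, so the image of $(d,d_j)$ has the same law as the image of $(d_j,d)$. Hence the image of $d$ holds against the image of $d_j$ with probability at least $1/2$. We may therefore fix a configuration in which the set $\mathcal I=\{j:d\text{ holds against }d_j\}$ has at least $m$ elements.

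There are $j,j'\in\mathcal I$ with $j'-j\in\{m,m+1\}$. Otherwise $\mathcal I+m$ and $\mathcal I+m+1$ would both lie in the complement of $\mathcal I$, and by counting both would equal it. Then $\mathcal I=\mathcal I+1$, which is impossible for a nonempty proper subset of $\mathbb Z_{2m}$.

Let $v=(d-d_j)/2$ and $v'=(d-d_{j'})/2$. Their components along $d$ have length $1/n$. Their components orthogonal to $d$ have equal length, at most one, and are within an angle $\pi/m$ of being opposite. Thus
\[ \|v+v'\|^2\le4/n^2+\pi^2/m^2\le5/n^2. \]
Take $l=\lfloor n/2\rfloor$ loads with set $\{v,-v\}$ at $v$, and $l$ loads with set $\{v',-v'\}$ at $v'$. If $n$ is odd, add one load with set $\{\phi_2\}$. Choose $b$ so that the total demand is $d$. This profile is stationary and has value $n^2$. Reversing all $2l$ flexible loads lowers the value by
\[ \|d\|^2-\|d-2l(v+v')\|^2=8l-4l^2\|v+v'\|^2\ge8l-5\ge4n-9. \]
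This proves the theorem.

For nonnegative loads, repeat the argument with the constant $c$ added to every profile and $3cn$ added to every total demand. Then all profiles and base loads are nonnegative. Constants are orthogonal to $E$, so the gap is unchanged, and the objective is still $O(n^2)$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}
We bound $V_\eta(a)$ by a sum of independent centered terms, evaluated at a point that depends on $a$. We then control that dependence by Gaussian smoothing and a change of measure, as in PAC-Bayesian analysis \cite{Catoni}.

Throughout, $y$ ranges over the support of $p_i$. Let $z_i$ be the mean of $p_i$, and put
\[ \omega_i(y)=1-p_i(y),\qquad\bar\omega_i=\Ex\,\omega_i(a_i),\qquad\Omega=\sum_i\bar\omega_i. \]
Since $\bar\omega_i\le1-p_i(a_i^\circ)^2\le2(1-p_i(a_i^\circ))$, we have $\Omega\le2M$. Also
\[ y-z_i=\sum_{y'\ne y}p_i(y')(y-y')=\omega_i(y)\,u_i(y)\qquad\text{for some }u_i(y)\in\hU, \]
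where we take $u_i(y)=0$ if $\omega_i(y)=0$. Let $E$ be the finite-dimensional span of all $u_i(y)$. For $\delta\in E$, define
\[ s_i(\delta,y)=\frac2\eta\ip{d(p)+\delta}{y-z_i},\qquad F_i(\delta,a_i)=\min_y\big\{s_i(\delta,y)+\mathbf1\{y\ne a_i\}\big\}. \]
For each fixed $\delta$, the function $s_i(\delta,\cdot)$ has mean zero under $p_i$.

\emph{Step 1: optimality conditions.} Let $q$ minimize $\|d(q)\|^2+\eta M(q,a)$ among mixed profiles with each $q_i$ supported in the support of $p_i$. Put $\delta_a=d(q)-d(p)\in E$. By the first order condition, $q_i$ is supported on the minimizers that define $F_i(\delta_a,a_i)$. Hence $\eta\sum_iF_i(\delta_a,a_i)=2\ip{d(q)}{\delta_a}+\eta M(q,a)$. Since $\|d(q)\|^2=\|d(p)\|^2-\|\delta_a\|^2+2\ip{d(q)}{\delta_a}$, we obtain
\begin{equation}\label{eq:r1}
V_\eta(a)\le\|d(p)\|^2-\|\delta_a\|^2+\eta\sum_iF_i(\delta_a,a_i).
\end{equation}

\emph{Step 2: clipping.} Let $\varphi_i(\delta,y)$ be the point of the interval $[-48\omega_i(y),\omega_i(y)]$ nearest to $s_i(\delta,y)$. Put
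\[ \bar\varphi_i(\delta)=\sum_yp_i(y)\varphi_i(\delta,y),\qquad h_i(\delta)=-\min_ys_i(\delta,y)\ge0,\qquad\alpha_i=\bar\omega_i/24. \]
Fix $\delta$ and omit it from the notation. Choosing $y=a_i$ gives $F_i\le s_i(a_i)$, and averaging over $y\sim p_i$ gives $F_i\le\omega_i(a_i)$. So $F_i\le\varphi_i(a_i)$. Choosing a minimizer of $s_i$ gives $F_i\le1-h_i$. We claim that
\begin{equation}\label{eq:claim}
(1-\alpha_i)\bar\varphi_i\le\alpha_ih_i.
\end{equation}
There are three cases.
\begin{itemize}
\item If $h_i>24$, the left side is at most $\bar\omega_i=24\alpha_i\le\alpha_ih_i$.
\item If no value $s_i(y)$ lies below its clipping interval, then $\varphi_i\le s_i$, so $\bar\varphi_i\le0$.
\item Otherwise some $y$ has $48\omega_i(y)<-s_i(y)\le h_i\le24$. Then $p_i(y)>1/2$. Since $\varphi_i\le1$ at all other points, $\bar\varphi_i\le-48\omega_i(y)p_i(y)+\omega_i(y)\le0$.
\end{itemize}
This proves \eqref{eq:claim}. Average the two bounds on $F_i$ with weights $1-\alpha_i$ and $\alpha_i$, apply \eqref{eq:claim}, and sum over $i$. For all $\delta$ and $a$, we get
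\begin{equation}\label{eq:r2}
\sum_iF_i(\delta,a_i)\le\frac\Omega{24}+\Psi(\delta,a),\qquad\Psi(\delta,a):=\sum_i(1-\alpha_i)\big(\varphi_i(\delta,a_i)-\bar\varphi_i(\delta)\big).
\end{equation}

\emph{Step 3: change of measure.} Let $\beta=1/(24\cdot48^2)$. For fixed $\delta$, the variables $\xi_i=\beta(1-\alpha_i)\varphi_i(\delta,a_i)$ are independent and at most one, and $\Ex\xi_i^2\le48^2\beta^2\bar\omega_i=\beta\bar\omega_i/24$. Since $e^t\le1+t+t^2$ for $t\le1$, we have $\Ex e^{\xi_i-\Ex\xi_i}\le e^{\Ex\xi_i^2}$. Thus
\begin{equation}\label{eq:mgf}
\Ex\,e^{\beta\Psi(\delta,a)}\le e^{\beta\Omega/24}\qquad\text{for every fixed }\delta\in E.
\end{equation}
Define
\[ A=\frac1{2\eta}\sum_i\Ex\big[\omega_i(a_i)\,u_i(a_i)\otimes u_i(a_i)\big],\qquad\ell=\log\det(I+A),\qquad\sigma^2=\frac\eta{2\beta}. \]
The weights in $A$ sum to $\Omega/(2\eta)\le M/\eta$, so $\ell\le\Gamma(M/\eta)$. On $E$, let $\gamma=N(0,\sigma^2I)$, and let $\zeta\sim N(0,\sigma^2(I+A)^{-1})$ be independent of $a$. Given $a$, the law $\mu$ of $\delta_a+\zeta$ has relative entropy
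\[ \mathrm{KL}(\mu\|\gamma)=\frac{\|\delta_a\|^2}{2\sigma^2}+\frac12\Big(\ell+\operatorname{tr}\big[(I+A)^{-1}-I\big]\Big)\le\frac{\beta\|\delta_a\|^2}\eta+\frac\ell2. \]
Apply the Gibbs variational inequality $\int\psi\,d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^\psi d\gamma$ to $\psi=\beta\Psi(\cdot,a)$. Then average over $a$, using Jensen's inequality and \eqref{eq:mgf} for the last term. This gives
\begin{equation}\label{eq:r3}
\Ex\,\Psi(\delta_a+\zeta,a)\le\frac{\Ex\|\delta_a\|^2}\eta+\frac\ell{2\beta}+\frac\Omega{24}.
\end{equation}

\emph{Step 4: removing the smoothing.} Clipping is $1$-Lipschitz, so
\[ |\varphi_i(\delta+\zeta,y)-\varphi_i(\delta,y)|\le\frac2\eta\,\omega_i(y)\,|\ip\zeta{u_i(y)}|, \]
and the right side does not depend on $\delta$. Use this for both $\varphi_i$ and $\bar\varphi_i$, and then apply the Cauchy--Schwarz inequality:
\[ \Ex\big|\Psi(\delta_a+\zeta,a)-\Psi(\delta_a,a)\big|\le\frac4\eta\sum_i\Ex\big[\omega_i(a_i)\,|\ip\zeta{u_i(a_i)}|\big]\le\frac4\eta\sqrt{2\eta\,\Omega\;\Ex\ip\zeta{A\zeta}}. \]
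Since $t/(1+t)\le\log(1+t)$, we have $\Ex\ip\zeta{A\zeta}=\sigma^2\operatorname{tr}[A(I+A)^{-1}]\le\sigma^2\ell$. Therefore
\begin{equation}\label{eq:r4}
\Ex\big|\Psi(\delta_a+\zeta,a)-\Psi(\delta_a,a)\big|\le4\sqrt{\Omega\ell/\beta}\le\frac\Omega{24}+\frac{96\,\ell}\beta.
\end{equation}

Combine \eqref{eq:r1}, \eqref{eq:r2}, \eqref{eq:r3}, and \eqref{eq:r4}. The terms $\Ex\|\delta_a\|^2$ cancel, leaving
\[ \Ex\,V_\eta(a)\le\|d(p)\|^2+\frac{\eta\Omega}8+\frac{96.5}\beta\,\eta\ell. \]
The lemma follows from $\Omega\le2M$, $\ell\le\Gamma(M/\eta)$, and $96.5/\beta\le C_0$.\hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:general} and \ref{thm:main}}\label{app:main}
\noindent\emph{Proof of Theorem \ref{thm:general}.} For $0\le s\le S$, put $M_s=M(p^s,a^s)$ and
\[ \Phi_s:=\|d(p^s)\|^2-f^*+\frac{\eta_s}2M_s. \]

\emph{Initialization.} At the start, $\|z-d^*\|^2\le n^2D^2\le4n\eta_J$. Suppose that $\|z-d^*\|^2\le4n\eta_j$ before call $j$. By \eqref{eq:V}, Proposition \ref{prop:neg} applies to that call, and its output $p$ satisfies
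\[ \|d(p)\|^2-f^*+\frac{\eta_j}2M(p,a^0)\le2n\eta_j. \]
Since $2n\eta_j=4n\eta_{j-1}$, \eqref{eq:proj} gives the hypothesis for the next call. The last call yields $\Phi_0\le2n\eta_0=B/16$. Consequently, every accepted profile has $f(x)\le f^*+B/16+B/2\le f^*+B$.

\emph{Number of rounds.} We have $J,S\le N$. Call $j$ of the initialization takes at most $7\Gamma(2^{18-j}n^2/B)+513$ rounds. Call $s\ge1$ of a trial takes at most $7\Gamma(2^{21-2s}n^2/B)+2048S+1$ rounds, and $21-2s\le20-s$. The initialization and each trial use one further round. Summing gives $O(K(B))$ in both cases.

\emph{Acceptance probability.} All trials start from the same $p^0$ and use fresh random numbers, so it suffices to consider one trial. Define the nonnegative variables
\[ R_0=\Phi_0,\qquad R_s=V_{\eta_s}(a^s)-f^*\quad(1\le s\le S),\qquad R_{S+1}=f(x)-f^*. \]
Let $\tau$ be the first $s$ with $R_s>B/2$, and let $\tau=S+1$ if there is none. Note that $\tau\ge1$. Write $\Ex_s$ for expectation given $a^1,\ldots,a^s$. These anchors determine $p^s$ and the event $\{\tau>s\}$.

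For $1\le s<\tau$, we have
\begin{equation}\label{eq:phi}
\Phi_s\le R_s+\frac B{16S}\le B.
\end{equation}
Indeed, by induction $\|d(p^{s-1})-d^*\|^2\le\Phi_{s-1}\le B$. Also $R_s+B/(16S)\le B$. So Proposition \ref{prop:neg} applies to call $s$, and it gives \eqref{eq:phi}.

Now let $0\le s<S$ and $s<\tau$. Then $M_s\le2B/\eta_s=4B/\eta_{s+1}$. Since $\eta_{s+1}/4=\eta_s/2$, Lemma \ref{lem:repair} gives
\[ \Ex_sR_{s+1}\le\Phi_s+C_0\,\eta_{s+1}\Gamma(4B/\eta_{s+1}^2). \]
In the final draw, the variance of $x_i$ is at most $\Ex_S\|x_i-a_i^S\|^2\le D^2(1-p_i^S(a_i^S))$. By independence and $\eta_S\ge2D^2$,
\[ \Ex_SR_{S+1}\le\|d(p^S)\|^2-f^*+D^2M_S\le\Phi_S. \]
Sum the increments up to time $\tau$, and use \eqref{eq:phi} and \eqref{eq:budget}:
\[ \Ex R_\tau=R_0+\sum_{s=0}^S\Ex\big[\mathbf1\{\tau>s\}(R_{s+1}-R_s)\big]\le\frac B{16}+\frac B{16}+\frac B8=\frac B4. \]
By Markov's inequality, $R_\tau\le B/2$ with probability at least $1/2$. On that event $\tau=S+1$ and $f(x)\le f^*+B/2\le\|d(p^0)\|^2+B/2$, so the trial is accepted.\hfill$\blacksquare$

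\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}.} Take $D$ and $\Gamma$ from Lemma \ref{lem:cap}(a), and set $C_1=(296C_0)^{3/2}$. Then $B_0=C_1\Lambda D$. If $S=0$, condition \eqref{eq:budget} is trivial. If $S\ge1$, then $\eta_S<4D^2$, and
\begin{equation}\label{eq:check}
\sum_{s=1}^S\eta_s\Gamma(4B/\eta_s^2)\le3(4\Lambda^2B)^{1/3}\sum_{s=1}^S\eta_s^{1/3}\le\frac{3(16\Lambda^2D^2B)^{1/3}}{1-2^{-1/3}}\le37(\Lambda^2D^2B)^{1/3}.
\end{equation}
The right side is at most $B/(8C_0)$ when $B\ge C_1\Lambda D$. So the number of trials is dominated by a geometric variable of mean two.

The sum in $K(B)$ is a geometric series of size $O((\Lambda^2n^2/B)^{1/3})$. Since $D\le\Lambda$, we also have $N^2=O(1+(\Lambda^2n^2/B)^{1/3})$. Finally, $\Lambda^2/B_0=(1+LT/\overline x)/C_1$. All claims now follow from Theorem \ref{thm:general} and $f^*\le\OPT$.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:rounds}}\label{app:rounds}
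Let $m=2(k+1)$ and $b=0$. Give every load the profiles
\[ y_j(t)=\frac{LT}{\pi m}\Big(1+\cos\frac{\pi jt}T\Big),\qquad j=1,\ldots,m, \]
the same initial profile, and the same oracle. These profiles satisfy A1--A4. If $n_j$ loads use $y_j$, the objective equals a constant plus $c\sum_jn_j^2$, where $c=L^2T^3/(2\pi^2m^2)$.

After $k$ rounds, the fleet has at most $k+1=m/2$ distinct profiles available, so $\sum_jn_j^2\ge2n^2/m$. A balanced assignment has $\sum_jn_j^2\le n^2/m+m/4\le5n^2/(4m)$. The suboptimality is therefore at least
\[ \frac{3cn^2}{4m}=\frac{3L^2T^3n^2}{64\pi^2(k+1)^3}\ge\frac{L^2T^3n^2}{211(k+1)^3}. \]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:nash}}\label{app:nash}
The objective never increases during settling, so it stays in $[f^*,f^*+B]$. In each round, load $i$ is the only load drawn to optimize with probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. In that case the objective drops by $\rho_i(x^{(k)})$. Hence
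\[ \Ex\big[f(x^{(k)})-f(x^{(k+1)})\big]\ge\frac1{en}\,\Ex\sum_i\rho_i(x^{(k)}). \]
Summing over $k$ proves the stated inequality. It follows that $\sum_i\rho_i(x^{(k)})\to0$ almost surely.

The function $\sum_i\rho_i$ is continuous on the compact set $\prod_i\hX_i$, and its zero set is $\hS$. So almost surely every limit point of $x^{(k)}$ lies in $\hS$, and $\mathrm{dist}(x^{(k)},\hS)\to0$. If the sets $\hX_i$ are finite, the profile can change only finitely often, because each change strictly lowers $f$. Its final value is a limit point, and therefore lies in $\hS$ almost surely.\hfill$\blacksquare$

\end{document}
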